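# Discrimination Between Two Mixed States: When One Measurement Serves Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two pure quantum states, Katz, Samorodnitsky and Kochman showed that the minimum-error projection is optimal for every objective that is convex relative to the Bhattacharyya parameter. We determine how far this extends to mixed states in finite dimension, for concave objectives of the posterior that vanish at certainty. Minimum-error measurements themselves fail: in dimension $d$, the best of them exceeds the optimal Bhattacharyya cost by a worst-case factor of $(2/\pi)\ln d+O(1)$. Nevertheless, some measurement is within an absolute constant of optimal for all relatively convex objectives at once, and another one for all relatively concave objectives. Our constant is large, and we show that it cannot be $1$. More generally, a class of objectives always admits a common constant-factor measurement for mixed states if and only if it does so for pure states, and we give a scalar criterion for this. As an application, an integral of fidelities determines the least residual Shannon entropy up to an absolute constant.

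## I. Introduction

A system is prepared in one of two states $\rho_0,\rho_1$, with positive priors $\eta_0,\eta_1$. A measurement $M$ produces a random posterior probability $p$ for the second state. Given an objective function $g$, write

$$\bar g(M)=E[g(p)],\qquad \bar g^*=\inf_M\bar g(M). \tag{1}$$

Familiar choices are the error probability $e(p)=\min(p,1-p)$, the binary entropy $h(p)$ and the Bhattacharyya parameter $b(p)=\sqrt{p(1-p)}$.

When the states are pure, Helstrom's minimum-error projection [2] also minimizes $\bar h$ [3]. Katz, Samorodnitsky and Kochman [1] explained this coincidence by showing that the projection is optimal for every non-decreasing convex function of $b$. They also showed that unambiguous discrimination is optimal for every non-decreasing concave function of $b$, unless the priors are too skewed. They asked about extensions to non-pure states and to other objectives.

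For mixed states, much is known about one objective at a time. Fuchs and Caves [4] found the optimum for $b$. Projective measurements were recently shown to suffice for $h$ [6]–[8]. The pretty good measurement is within a factor of two for $e$ [9], and has related guarantees for other scores and for the mean square error [10]. Cheng and Liu [11] compare $\bar e^*$ with a classical error probability up to constants. Different objectives generally have different optimizers [5], and Wang, Wang, Hou and Chen [8] study the trade-off between $e$ and $h$ for qubits. We know of no earlier dimension-free bound on the price of using one measurement for either class in [1].

For a class $\mathcal G$ of objectives, let $r_{\rm mix}(\mathcal G)$ be the least $r$ with the following property: for every pair of finite-dimensional states and all priors, some measurement satisfies

$$\bar g(M)\le r\,\bar g^*\qquad\text{for all } g\in\mathcal G. \tag{2}$$

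Define $r_{\rm pure}(\mathcal G)$ in the same way, using pure states only. Throughout, objectives are concave in $p$ and vanish at $0$ and $1$. Section V shows that concavity cannot be dropped, even for commuting states.

Our main result (Theorem 1) is that

$$\tfrac12\sigma\le r_{\rm pure}(\mathcal G)\le r_{\rm mix}(\mathcal G)\le C\sigma\log_2(2\sigma), \tag{3}$$

where $C$ is an absolute constant. The number $\sigma=\sigma(\mathcal G)$ measures how far the ratios $g/b$, $g\in\mathcal G$, are from having a common minimizer on each interval of posteriors. The concave objectives in either class of [1] have $\sigma=1$. Thus both conclusions of [1] hold for mixed states up to a constant, with no condition on the priors.

We complement this with lower bounds. The constant is at least $1.16$ for the first class, and exceeds $1$ for the second. Moreover, if one insists on exactly minimum error probability, the worst-case loss for $b$ is $(2/\pi)\ln d+O(1)$ (Theorem 2). So the measurement that works for pure states has to be given up, even if it may be refined arbitrarily.

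The proof of (3) is by duality. We take a certificate that bounds a sum of objectives from below, and cut it into certificates for the summands along the level sets of $g/b$. This is in the spirit of $K$-divisibility in interpolation theory [15], although we use no result from that theory. The one substantial external tool in this step is Arveson's distance formula [12]. Theorem 2 rests on triangular truncation. It uses a finite-dimensional form of Matsaev's argument (see [13]) and constants computed by Mathias [14].

## II. Mathematical Background

### A. Objectives and Measurements

All Hilbert spaces are finite-dimensional, and entropies are in nats. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. Set

$$A=\eta_0\rho_0,\qquad B=\eta_1\rho_1,\qquad K=A^{1/2}B^{1/2},\qquad F(A,B)=\|K\|_1 .$$

**Definition 1.** An *objective* is a concave function $g:[0,1]\to[0,\infty)$, not identically zero, with $g(0)=g(1)=0$. It need not be symmetric, or continuous at the endpoints.

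Let $G(P,Q)=(P+Q)\,g\big(Q/(P+Q)\big)$, with $G(0,0)=0$. This function is concave, homogeneous and non-negative. Hence it is superadditive and non-decreasing in each argument. For a POVM with finitely many outcomes,

$$\bar g(M)=\sum_k G(\operatorname{Tr}AM_k,\operatorname{Tr}BM_k).$$

We allow infinitely many outcomes, but finitely many suffice for the infimum in (1). To see this, keep the posteriors $0$ and $1$ apart and merge the others over short intervals. By superadditivity, the effects may also be taken to have rank one.

The *profile* of $g$ is

$$w(t)=G(t,1/t)=\frac{g(p)}{b(p)},\qquad p=\frac1{1+t^2},\quad t>0 .$$

Since $w(t)/t=G(1,t^{-2})$ and $tw(t)=G(t^2,1)$,

$$w(t)/t\ \text{ is non-increasing},\qquad t\,w(t)\ \text{ is non-decreasing}. \tag{4}$$

A *family from* $\mathcal G$ is a finite list $(g_m)$ of positive multiples of members of $\mathcal G$.

**Definition 2.** The *spread* $\sigma(\mathcal G)\in[1,\infty]$ is the least $\sigma$ such that, for every family from $\mathcal G$ and every compact interval $I\subset(0,1)$,

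$$\min_{I}\sum_m\frac{g_m}{b}\le\sigma\sum_m\min_I\frac{g_m}{b}. \tag{5}$$

**Proposition 1.** Fix the states and priors. A measurement satisfying (2) exists if and only if, for every family from $\mathcal G$, the sum $g=\sum_m g_m$ satisfies $\bar g^*\le r\sum_m\bar g_m^*$.

*Proof.* Necessity is immediate. For sufficiency, label each outcome by its posterior. We obtain the POVMs on $[0,1]$ that satisfy $\operatorname{Tr}BM(dp)=p\operatorname{Tr}(A+B)M(dp)$. They form a convex, weakly compact set. On this set, $\bar g(M)=\int g(p)\operatorname{Tr}(A+B)M(dp)$ is affine and lower semicontinuous.

For a finite subclass, apply the minimax theorem to convex combinations of the functions $\bar g(M)-r\bar g^*$. This gives one $M$ at which all of them are non-positive. The finite intersection property extends the conclusion to $\mathcal G$. ∎

### B. Known Results

*Helstrom [2].* If $E$ is the total effect of the outcomes with $p\le1/2$, then $\bar e(M)=\operatorname{Tr}BE+\operatorname{Tr}A(I-E)$. This expression is minimized by the projection $\Pi$ onto the positive eigenspace of $A-B$. The minimizer is unique if $A-B$ is invertible.

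*Fuchs–Caves [4].* For any positive semi-definite $A,B$, the minimum of $\sum_k\sqrt{\operatorname{Tr}AM_k\operatorname{Tr}BM_k}$ over POVMs is $F(A,B)$.

*Arveson [12], finite form.* Consider a matrix with row sets $R_1\subset R_2\subset\cdots$ and column sets $C_1\supset C_2\supset\cdots$. If each submatrix on $R_k\times C_k$ has norm at most $c$, then some matrix of norm at most $c$ agrees with the given one on $\bigcup_k R_k\times C_k$.

### C. Examples

Let $\mathcal G_\cup$ (resp. $\mathcal G_\cap$) consist of the objectives $g=\phi(b)$ with $\phi$ non-decreasing and convex (resp. concave). These are the convex-admissible (resp. concave-admissible) functions of [1] that are concave in $p$.

Since $\phi(0)=0$, the ratio $\phi(b)/b$ is monotone. On any interval, all the ratios in $\mathcal G_\cup$ are minimized where $b$ is smallest, and all those in $\mathcal G_\cap$ where $b$ is largest. Hence

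$$\sigma(\mathcal G_\cup)=\sigma(\mathcal G_\cap)=1. \tag{6}$$

Next consider the binary Rényi entropies $h_\alpha$. They are concave for $\alpha\le2$ [16]. Larger orders satisfy $h_\alpha\le h_2\le2h_\alpha$, so they can be replaced by $h_2$ at the cost of a factor of two. By [1, Corollary 1], $h_\alpha\in\mathcal G_\cap$ for $\alpha\le1/2$.

For $\alpha\ge1/2$, [1, Theorem 1] states that $h_{1/2}$ is a non-decreasing concave function of $h_\alpha$. Thus $h_\alpha/h_{1/2}$ is non-decreasing in $b$. Also, $h_{1/2}/(2b)=\ln(1+2b)/(2b)$ lies in $[\ln2,1]$. Therefore

$$\sigma\big(\mathcal G_\cup\cup\{h_\alpha:1/2\le\alpha\le2\}\big)\le1/\ln2. \tag{7}$$

In contrast,

$$\sigma(\{h_\alpha,h_{\alpha'}\})=\infty\qquad\text{for }\alpha<1/2<\alpha'\le2. \tag{8}$$

To see this, take $I=[\epsilon,1/2]$, $g_1=h_\alpha$ and $g_2=h_{\alpha'}\,b(\epsilon)/h_{\alpha'}(\epsilon)$. The sum of the two minima in (5) is at most $2\ln2+1$. As $p\to0$ we have $h_\beta/b=p^{\min(\beta,1)-1/2+o(1)}$. So as $\epsilon\to0$, the ratio $g_1/b$ tends to infinity uniformly on $[\epsilon,\sqrt\epsilon]$, and $g_2/b$ does so on $[\sqrt\epsilon,1/2]$.

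## III. Pure States

We describe measurements through Gram matrices, a standard device (see, e.g., [17]). Suppose that $\Gamma=SS^*$ is invertible and $\Gamma=\sum_kz_kz_k^*$. The vectors

$$\varphi_k=S^*\Gamma^{-1}z_k \tag{9}$$

satisfy $S\varphi_k=z_k$. Together with an orthonormal basis of $\ker S$, they define a POVM $\{\varphi_k\varphi_k^*\}$.

The next lemma shows that a pure pair acts as an interval, in which the measurement may select any point.

**Lemma 1.** Let the states be pure, distinct and not orthogonal. Put $\kappa=F(A,B)$, $s=\kappa/\eta_1$ and $t=\eta_0/\kappa$. For every objective,

$$\frac\kappa2\min_{[s,t]}w\le\bar g^*\le\kappa\min_{[s,t]}w .$$

Every interval with $0<s<t<\infty$ arises in this way.

*Proof.* For $z\in[s,t]$, the weighted Gram matrix decomposes into positive semi-definite terms:

$$\begin{pmatrix}\eta_0&\kappa\\ \kappa&\eta_1\end{pmatrix}=\kappa\begin{pmatrix}z&1\\1&1/z\end{pmatrix}+\begin{pmatrix}\eta_0-\kappa z&0\\0&0\end{pmatrix}+\begin{pmatrix}0&0\\0&\eta_1-\kappa/z\end{pmatrix}.$$

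By (9), this gives a measurement of cost $\kappa w(z)$.

For the lower bound, let $\omega=\min_{[s,t]}w$. By (4), for all $z>0$,

$$w(z)\ge\omega\min\Big(1,\frac zs,\frac tz\Big)\ge\omega\Big(1-\frac s{4z}-\frac z{4t}\Big).$$

Equivalently, $G(P,Q)\ge\omega\big(\sqrt{PQ}-sQ/4-P/(4t)\big)$. Summing over outcomes and using Fuchs–Caves gives $\bar g^*\ge\omega(\kappa-\kappa/4-\kappa/4)$.

A given interval is obtained by taking $\eta_0/\eta_1=st$ and squared overlap $s/t$. ∎

## IV. Mixed States

**Theorem 1.** Let $\mathcal G$ be a class of objectives in the sense of Definition 1, with spread $\sigma$. Then

$$\tfrac12\sigma\le r_{\rm pure}(\mathcal G)\le r_{\rm mix}(\mathcal G)\le C\sigma\log_2(2\sigma),$$

where $C$ is an absolute constant. In particular, $\sigma$, $r_{\rm pure}$ and $r_{\rm mix}$ are either all finite or all infinite.

The proof gives $C=4\cdot10^7$, and we have not tried to optimize it. It uses the following dual objects. Let $H_0$ and $H_1$ be the supports of $A$ and $B$.

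**Definition 3.** A *certificate* for $G$ is a triple $(W,X,Y)$, with $W:H_1\to H_0$, $X\succeq0$ on $H_0$ and $Y\succeq0$ on $H_1$, such that for all $u\in H_0$ and $v\in H_1$,

$$2\operatorname{Re}\langle u,Wv\rangle\le\langle u,Xu\rangle+\langle v,Yv\rangle+G(|u|^2,|v|^2). \tag{10}$$

Given a POVM $\{\varphi_k\varphi_k^*\}$, substitute $u=A^{1/2}\varphi_k$ and $v=B^{1/2}\varphi_k$ in (10) and sum over $k$. It follows that every certificate satisfies

$$2\operatorname{Re}\operatorname{Tr}WK^*\le\operatorname{Tr}AX+\operatorname{Tr}BY+\bar g^*. \tag{11}$$

The first lemma is a converse to (11) in which the left side may be discounted by any fixed factor.

**Lemma 2.** For every objective and every $0<c<1$, there is a certificate with

$$\frac{c^2}{2}\,\bar g^*\le2c\operatorname{Re}\operatorname{Tr}WK^*-\operatorname{Tr}AX-\operatorname{Tr}BY .$$

The second lemma bounds any certificate for a sum in terms of the summands.

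**Lemma 3.** Let $g=\sum_mg_m$ be a finite sum of objectives satisfying (5) on every compact interval, and put $R=24\sigma\log_2(2\sigma)$. Every certificate for $G$ satisfies

$$2\operatorname{Re}\operatorname{Tr}WK^*\le53(\operatorname{Tr}AX+\operatorname{Tr}BY)+13152\,R\sum_m\bar g_m^* .$$

These lemmas are proved in Appendices A and B.

*Proof of Theorem 1.* Fix a family from $\mathcal G$, with sum $g$ and profiles $w^m$. For the pure pair associated with $[s,t]$, Lemma 1 and Proposition 1 give

$$\frac\kappa2\min_{[s,t]}\sum_mw^m\le\bar g^*\le r_{\rm pure}\sum_m\bar g_m^*\le r_{\rm pure}\,\kappa\sum_m\min_{[s,t]}w^m .$$

Hence $\sigma\le2r_{\rm pure}$. The middle inequality is trivial.

For the last inequality, consider arbitrary states. Take the certificate of Lemma 2 with $c=1/53$, and apply Lemma 3 to it. The terms in $X$ and $Y$ cancel, leaving

$$\bar g^*\le106\cdot13152\,R\sum_m\bar g_m^* .$$

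Proposition 1 completes the proof. ∎

Combining Theorem 1 with (6)–(8) gives the mixed-state counterpart of [1, Theorem 2].

**Corollary 1.** There is an absolute constant $C'$ such that, for any two finite-dimensional states and any priors:

1. One measurement is within a factor $C'$ of optimal for all of $\mathcal G_\cup$ and for all $h_\alpha$ with $1/2\le\alpha\le\infty$.
2. One measurement is within a factor $C'$ of optimal for all of $\mathcal G_\cap$, which includes all $h_\alpha$ with $0\le\alpha\le1/2$.

For two orders $\alpha<1/2<\alpha'$, no constant works for all pairs of states, even pure ones.

Thus, up to constants, the Rényi entropies divide exactly at order $1/2$. This covers the orders in $(1/2,1)$, which belong to neither class of [1].

When one measurement serves a whole class, the optimal cost is nearly additive on that class. We can therefore pass from objectives with a known optimum to their mixtures. We illustrate this for $\bar h^*$, which is the prior entropy minus the accessible information. Earlier bounds on the latter appear in [4], [5], [18].

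**Corollary 2.** For any two finite-dimensional states and any priors, let

$$L=\int_0^{1/2}\left[\frac{F\big((1-\delta)A+\delta B,\ \delta A+(1-\delta)B\big)}{b(\delta)}-1\right]\frac{2\,d\delta}{1-2\delta}.$$

Then $L\le\bar h^*\le CL$. Moreover, $\bar h^*=L$ if the states are pure or commute.

*Proof.* For $0<\delta<1/2$, define

$$g_\delta(p)=b\big(\delta+(1-2\delta)p\big)-b(\delta)=\sqrt{b(\delta)^2+(1-2\delta)^2b(p)^2}-b(\delta).$$

The two expressions show that $g_\delta\in\mathcal G_\cup$. By Fuchs–Caves, $\bar g_\delta^*/b(\delta)$ is the bracket in the definition of $L$.

We claim that, with $b=b(p)$,

$$h(p)=\int_0^\infty\frac{\sqrt{\xi^2+b^2}-\xi}{\xi^2+1/4}\,d\xi=\int_0^{1/2}\frac{g_\delta(p)}{b(\delta)}\,\frac{2\,d\delta}{1-2\delta}. \tag{12}$$

The second equality is the substitution $\xi=b(\delta)/(1-2\delta)$. For the first, both sides vanish at $p=0$. For $0<p<1/2$, differentiate the integral in $b^2$ and substitute $z=\xi/\sqrt{\xi^2+b^2}$. The result is

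$$\int_0^1\frac{2\,dz}{1-(1-2p)^2z^2}=\frac1{1-2p}\ln\frac{1-p}p=\frac{dh}{d(b^2)} .$$

Taking expectations in (12) gives $\bar h(M)\ge L$ for every $M$. The common measurement for $\mathcal G_\cup$ gives $\bar h(M)\le CL$. An exactly optimal common measurement exists for pure states by [1], and for commuting states it is the joint eigenbasis. ∎

## V. Lower Bounds

### A. Minimum-Error Measurements

Let $\beta_d$ be the supremum of

$$\frac{\inf\{\bar b(M):\ \bar e(M)=\bar e^*\}}{\bar b^*}$$

over all priors and all non-orthogonal pairs of states on $\mathbb C^d$. For pure states this ratio equals $1$. Define

$$\gamma_n=\frac1n\sum_{k=1}^n\left|\cot\frac{(2k-1)\pi}{2n}\right|=\frac2\pi\ln n+O(1).$$

**Theorem 2.** For $d\ge2$, we have $\gamma_{\lfloor d/2\rfloor}\le\beta_d\le1+\gamma_{2d}$. Hence $\beta_d=\frac2\pi\ln d+O(1)$. The lower bound holds with equal priors.

Let $\mathbf 1$ be the $n\times n$ all-ones matrix, let $\Sigma_{ij}=\operatorname{sgn}(j-i)$, and let $\circ$ denote the entrywise product. The following fact is known [14], and we include its short proof.

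**Lemma 4.** $\|\Sigma\|_1=n\gamma_n$, and $\|\Sigma\circ Z\|_1\le\gamma_n\|Z\|_1$ for all $Z$.

*Proof.* Let $\zeta_1,\dots,\zeta_n$ be the $n$-th roots of $-1$. The discrete Fourier expansion gives $\Sigma_{ij}=\sum_kc_k\zeta_k^{j-i}$, where $c_k=\frac1n\frac{\zeta_k+1}{\zeta_k-1}$, and so $\sum_k|c_k|=\gamma_n$. Thus $\Sigma$ is normal with eigenvalues $nc_k$. Also, $\Sigma\circ Z$ is a linear combination, with coefficients $c_k$, of conjugates of $Z$ by diagonal unitaries. ∎

*Proof of Theorem 2.* *Upper bound.* Measure $\{\Pi,I-\Pi\}$, and then apply the Fuchs–Caves measurement in each branch. This measurement has minimum error. Its Bhattacharyya cost is $\|T\|_1+\|T'\|_1$, where

$$T=A^{1/2}\Pi B^{1/2},\qquad T'=A^{1/2}(I-\Pi)B^{1/2}.$$

Since $\Pi$ commutes with $A-B$, we have $\Pi A(I-\Pi)=\Pi B(I-\Pi)$. Therefore

$$T^*T'=\big(B^{1/2}\Pi B^{1/2}\big)\big(B^{1/2}(I-\Pi)B^{1/2}\big),$$

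which has non-negative spectrum. It follows that $N=\begin{pmatrix}0&T'\\T^*&0\end{pmatrix}$ has real spectrum. Since $T+T'=K$, its Hermitian part $\operatorname{Re}N$ has trace norm $\|K\|_1=\bar b^*$.

In an orthonormal basis that makes $N$ upper triangular, the diagonal of $N$ is real, so $N=\operatorname{Re}N+\Sigma\circ\operatorname{Re}N$. Lemma 4 now gives

$$\|T\|_1+\|T'\|_1=\|N\|_1\le(1+\gamma_{2d})\,\bar b^*.$$

*Lower bound.* Let $E$ be the total effect of the outcomes with $p\le1/2$. Hölder's inequality gives $\|A^{1/2}M_kB^{1/2}\|_1\le\sqrt{\operatorname{Tr}AM_k\operatorname{Tr}BM_k}$. Summing or integrating over outcomes,

$$\bar b(M)\ge\|A^{1/2}EB^{1/2}\|_1+\|A^{1/2}(I-E)B^{1/2}\|_1. \tag{13}$$

It suffices to treat $d=2n$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_i=\tau^{i-1}$, and let $Z=\Lambda^{-1/2}\mathbf 1\Lambda^{-1/2}$. On $\mathbb C^n\oplus\mathbb C^n$, set

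$$A=\Lambda\oplus0,\qquad B=U(0\oplus\Lambda)U^*,\qquad U=\exp\left[\epsilon\begin{pmatrix}0&Z\\-Z&0\end{pmatrix}\right]. \tag{14}$$

The two traces are equal, and their common normalization does not affect the ratios. We first let $\epsilon\to0$ with $\tau$ fixed.

Define $T(E)=\epsilon^{-1}\Lambda^{1/2}(EU)_{12}\Lambda^{1/2}$, where the subscript denotes a block. Then $\|A^{1/2}EB^{1/2}\|_1=\epsilon\|T(E)\|_1$ and $T(I)\to\mathbf 1$. In particular, $\bar b^*/\epsilon\to n$.

For small $\epsilon$, the matrix

$$A-B=\begin{pmatrix}\Lambda&-\epsilon Z\Lambda\\-\epsilon\Lambda Z&-\Lambda\end{pmatrix}+O(\epsilon^2)$$

is invertible. Hence every minimum-error measurement has $E=\Pi$. Write

$$\Pi=\begin{pmatrix}I&\epsilon\Xi\\\epsilon\Xi^*&0\end{pmatrix}+O(\epsilon^2).$$

Commutation with $A-B$ gives $\Lambda\Xi+\Xi\Lambda=-Z\Lambda$. Since $(\Pi U)_{12}=\epsilon(Z+\Xi)+O(\epsilon^2)$,

$$T(\Pi)_{ij}\to\frac{\lambda_i}{\lambda_i+\lambda_j},\qquad T(I-\Pi)_{ij}\to\frac{\lambda_j}{\lambda_i+\lambda_j}. \tag{15}$$

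As $\tau\to0$, these two matrices tend to $(\mathbf 1\pm\Sigma)/2$. By (13) and the triangle inequality, $\beta_{2n}\ge\|\Sigma\|_1/n=\gamma_n$. ∎

### B. Arbitrary Measurements

Finally, we show that Theorem 1 needs both its constant and its concavity assumption.

**Proposition 2.**

1. $r_{\rm mix}(\mathcal G_\cup)\ge r_{\rm mix}(\{e,b\})\ge1.16$.
2. $r_{\rm mix}(\mathcal G_\cap)>1$.
3. The functions $b$ and $b^4$ are both convex-admissible in the sense of [1], but $b^4$ is not concave. For this pair, no constant $r$ satisfies (2) for all pairs of commuting qutrit states.

*Proof.* 1) Use (14) with $n=2$. Since $E\succeq E^2$ and $I-E\succeq(I-E)^2$,

$$\bar e(M)\ge\epsilon^2\Big(\|\Lambda^{-1/2}T(E)\|_2^2+\|T(I-E)\Lambda^{-1/2}\|_2^2\Big).$$

For $E=\Pi$ this is an equality up to $O(\epsilon^4)$, because $(\Pi U)_{22}$ and $((I-\Pi)U)_{11}$ are $O(\epsilon^2)$. By (15),

$$\bar e^*/\epsilon^2\to\sum_{i,j}\frac1{\lambda_i+\lambda_j}=\frac1{2\tau}+O(1).$$

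Suppose that the ratio $r$ is always attainable. Pass to subsequential limits $T,T'$ of $T(E),T(I-E)$, first as $\epsilon\to0$ and then as $\tau\to0$. We obtain

$$T+T'=\mathbf 1,\qquad\|T\|_1+\|T'\|_1\le2r,\qquad|T_{21}|^2+|T_{22}|^2+|T'_{12}|^2+|T'_{22}|^2\le r/2 .$$

These constraints are convex. They are invariant under complex conjugation and under $(T,T')\mapsto(T'^{\mathsf T},T^{\mathsf T})$. After averaging, we may therefore assume that

$$T=T'^{\mathsf T}=\frac12\begin{pmatrix}1&1+z\\1-z&1\end{pmatrix},\qquad z\in\mathbb R.$$

The constraints become $r\ge\sqrt{1+z^2}$ and $r\ge1+(1-z)^2$. The first gives $r\ge1.16$ when $z\ge0.6$, and the second does so when $z\le0.6$.

2) Take

$$A=\frac18\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad B=\frac18\begin{pmatrix}1&1\\1&3\end{pmatrix}.$$

Then $A=SBS$ with $S=\operatorname{diag}(\sqrt3,1/\sqrt3)$. A rank-one POVM has

$$\bar b(M)=\sum_k|B^{1/2}S\varphi_k|\,|B^{1/2}\varphi_k|\ge\operatorname{Tr}SB,$$

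with equality exactly when every nonzero $\varphi_k$ is an eigenvector of $S$. Since $b$ is strictly concave, every $b$-optimal measurement has $p\in\{1/4,3/4\}$.

Such a measurement has cost $b(1/4)$ for the objective $g=\min(b,b(1/4))\in\mathcal G_\cap$. However, the direction $(3,-1)$ gives the posterior $3/14<1/4$, so a basis containing it has strictly smaller cost. Thus no measurement is optimal for both $b$ and $g$. By the compactness in Proposition 1, the best ratio is attained, and so it exceeds $1$.

3) Take $A=\operatorname{diag}(\frac12-\delta,\delta,0)$ and $B=\operatorname{diag}(0,\delta,\frac12-\delta)$. Then $\bar b^*=\bar e^*=\delta$. Reporting only a guess, with ties broken at random, gives $E[b^4]\le\delta^2$.

Since $b^2\ge e/2$, Hölder's inequality shows that a measurement with ratio $r$ satisfies

$$\delta/2\le E[b^2]\le E[b]^{2/3}E[b^4]^{1/3}\le r\delta^{4/3}.$$

This fails as $\delta\to0$. ∎

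## VI. Conclusion

For mixed states, the exact common optimality found in [1] is lost, and minimum-error measurements can lose a factor logarithmic in the dimension. Up to constants, however, comparison with the Bhattacharyya parameter still decides which concave objectives can share a measurement.

Three questions remain. The best constant for $\mathcal G_\cup$ is only located between $1.16$ and $4\cdot10^7$. We do not know whether the factor $\log_2(2\sigma)$ in Theorem 1 is necessary. Finally, the common measurement comes from a minimax argument, and we have no closed form for it.

## Appendix A: Existence of Certificates

We prove Lemma 2. For a positive semi-definite $\Gamma$ on $H_0\oplus H_1$, let $\Phi(\Gamma)$ be the infimum of $\sum_kG(|u_k|^2,|v_k|^2)$ over finite decompositions $\Gamma=\sum_kz_kz_k^*$, where $z_k=(u_k,v_k)$. The function $\Phi$ is finite, homogeneous and convex.

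The matrix

$$\Gamma_c=\begin{pmatrix}A&cK\\cK^*&B\end{pmatrix}\succeq(1-c)(A\oplus B)$$

is positive definite. So $\Phi$ has a subgradient at $\Gamma_c$, which we write as $Z=\begin{pmatrix}-X&W\\W^*&-Y\end{pmatrix}$. By homogeneity, $\operatorname{Tr}Z\Gamma\le\Phi(\Gamma)$ for all $\Gamma\succeq0$, with equality at $\Gamma_c$.

Taking $\Gamma=zz^*$ gives (10). Setting $u=0$ or $v=0$ there shows that $X,Y\succeq0$. Thus $(W,X,Y)$ is a certificate, and the right side in Lemma 2 equals $\Phi(\Gamma_c)$. It remains to prove

$$\bar g^*\le\frac2{c^2}\,\Phi(\Gamma_c). \tag{16}$$

Operationally, (16) says that an additional pair of pure states with overlap $c$ reduces the cost by at most a constant factor.

Write $c=\sin2\psi$ with $0<\psi<\pi/4$. Let $s_0=(\cos\psi,\sin\psi)$ and $s_1=(\sin\psi,\cos\psi)$, and let $H$ be the state space. Then $\Gamma_c=SS^*$, where $S$ is defined on $H\otimes\mathbb C^2$ by

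$$S\varphi=\big(A^{1/2}(I\otimes s_0^*)\varphi,\ B^{1/2}(I\otimes s_1^*)\varphi\big).$$

Fix a decomposition of $\Gamma_c$. By (9), after adding zero terms, it comes from a POVM $\{\varphi_k\varphi_k^*\}_{k=1}^n$. Put $P_k=|u_k|^2$ and $Q_k=|v_k|^2$. Order the outcomes in three groups: first those with $P_k=0$, then those with $P_k,Q_k>0$ by increasing $P_k/Q_k$, and last the remaining ones, which have $Q_k=0$.

Let $V\varphi=(\langle\varphi_k,\varphi\rangle)_k$, and define $J_if=V(f\otimes s_i)$ for $f\in H$. These maps are isometries, and $J_1^*J_0=cI$. The numbers $P_k$ and $Q_k$ are the squared norms of the $k$-th rows of $J_0A^{1/2}$ and $J_1B^{1/2}$.

With $\gamma=\cot\psi$, define

$$\Omega=V\big(I\otimes\operatorname{diag}(\gamma,\gamma^{-1})\big)V^*+I-VV^*.$$

Then $\Omega J_1=J_0$ and $\gamma^{-1}I\preceq\Omega\preceq\gamma I$. Factor $\Omega=L^*L$ with $L$ upper triangular, and set

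$$J=c^{-1/2}LJ_1=c^{-1/2}(L^*)^{-1}J_0 .$$

We have $J^*J=c^{-1}J_1^*\Omega J_1=I$. So applying $J$ and measuring in the standard basis is a measurement on $H$. Denote its outcome weights under $A$ and $B$ by $P_k'$ and $Q_k'$.

The matrix $L$ is upper triangular, $(L^*)^{-1}$ is lower triangular, and both have norm at most $\sqrt\gamma$. Therefore, for every $k$,

$$\sum_{l\le k}P_l'\le\frac\gamma c\sum_{l\le k}P_l,\qquad\sum_{l\ge k}Q_l'\le\frac\gamma c\sum_{l\ge k}Q_l. \tag{17}$$

In particular, the first and last groups still cost nothing.

In the middle group, choose a supergradient $(x_k,y_k)$ of $G$ at $(P_k,Q_k)$, using the same one for equal ratios. By concavity and homogeneity, $x_k\ge0$ is non-increasing and $y_k\ge0$ is non-decreasing. Summation by parts in (17) gives, with sums over this group,

$$\sum G(P_k',Q_k')\le\sum(x_kP_k'+y_kQ_k')\le\frac\gamma c\sum(x_kP_k+y_kQ_k)=\frac\gamma c\sum G(P_k,Q_k).$$

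Since $\gamma/c=2\cos^2\psi/c^2\le2/c^2$, this proves (16). ∎

## Appendix B: Splitting a Certificate

We prove Lemma 3. By adding $\epsilon I$ and letting $\epsilon\to0$ at the end, we may assume that $X$ and $Y$ are positive definite.

For $k\in\mathbb Z$, put

$$w_k=w(2^k),\qquad x_k=2^{-k}w_k=G(1,4^{-k}),\qquad y_k=2^kw_k=G(4^k,1).$$

Define $w_k^m,x_k^m,y_k^m$ in the same way for $g_m$. By (4),

$$x_k/4\le x_{k+1}\le x_k,\qquad y_k/4\le y_{k-1}\le y_k,\qquad w_{k\pm1}\le2w_k .$$

Monotonicity of $G$ gives $G(P,Q)\le\max(x_kP,y_kQ)\le x_kP+y_kQ$. So (10) implies

$$\big\|(X+x_kI)^{-1/2}\,W\,(Y+y_kI)^{-1/2}\big\|\le1\qquad\text{for all }k. \tag{18}$$

Intervals in this appendix consist of integers and may be unbounded. The setting is symmetric under exchanging rows with columns and $k$ with $-k$.

### 1) Reduction to a triangular matrix

Write $W$ in eigenbases of $X$ and $Y$. Give a row with eigenvalue $\xi$ the label $j=\sup\{k:x_k\ge\xi\}$. Give a column with eigenvalue $\zeta$ the label $i=\inf\{k:y_k\ge\zeta\}$.

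Labels may be $\pm\infty$, but a row and a column cannot share an infinite label. Indeed, $j=+\infty$ forces $y_k=4^kx_k\to\infty$ as $k\to\infty$, so that every $i$ is less than $+\infty$. The other case is symmetric.

On the rectangle $j\le k\le i$ we have $x_k\le4\xi$ and $y_k\le4\zeta$. By (18), the corresponding submatrix of $X^{-1/2}WY^{-1/2}$ has norm at most $5$. Arveson's formula yields a matrix $Z$ with $\|Z\|\le5$ such that $W^\circ=X^{1/2}ZY^{1/2}$ agrees with $W$ wherever $j\le i$. The triple $(W^\circ,5X,5Y)$ satisfies (10) with $G=0$, so

$$2\operatorname{Re}\operatorname{Tr}W^\circ K^*\le5(\operatorname{Tr}AX+\operatorname{Tr}BY). \tag{19}$$

Put $V=(W-W^\circ)/6$. This matrix satisfies (18), and its entries vanish unless $i<j$. Let $V_i$ be its block of columns with label $i$. We call the rectangle $i\le k\le j$ the *corner at $k$*. For every $k\in\mathbb Z$ and every $u$,

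$$\|V\text{ restricted to the corner at }k\|\le2w_k, \tag{20}$$

$$\sum_{i\ge k}\frac{|V_i^*u|^2}{y_i}\le4x_k|u|^2. \tag{21}$$

Inequality (20) follows from (18), because $\xi\le x_k$ and $\zeta\le y_k$ in the corner. In (21), only rows with $j\ge k$ contribute. These rows have $\xi+x_k\le2x_k$, and the columns with label $i\ge k$ have $\zeta+y_k\le2y_i$, so (18) applies again.

### 2) Layers

The *level* of an entry with labels $i\le j$ is the largest integer $\ell$ such that $w_k>2^\ell$ throughout $[i,j]$. By (20), every nonzero entry has a level.

A *node* is a pair $\nu=(\ell,J)$, where $J=[s,t]$ is a maximal interval on which $w>2^\ell$, and $J$ contains a point with $w\le2^{\ell+1}$. The last condition is automatic unless $J=\mathbb Z$. We write $\nu\ni k$ when $k\in J$.

Let $V^\nu$ retain the entries of level $\ell$ with $[i,j]\subset J$. Then $V=\sum_\nu V^\nu$. Also let $V_{i,\ell}$ retain the entries of $V_i$ that have level $\ell$.

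**Lemma 5.** The restriction of $V^\nu$ to the corner at $k$ vanishes unless $\nu\ni k$, and its norm is at most $8\cdot2^\ell$. Moreover, for every $n\in\mathbb Z$ and every $u$,

$$\sum_{i\in\mathbb Z}\frac{|V_{i,i+n}^*u|^2}{4^{i+n}}\le144|u|^2. \tag{22}$$

*Proof.* The vanishing is clear, so let $k\in J$. Call a point of $J$ *low* if $w\le2^{\ell+1}$ there. Let $k^-\le k\le k^+$ be the nearest low points on each side. The retained entries of the corner form two rectangles,

$$\{s\le i\le k^-,\ k\le j\le t\}\qquad\text{and}\qquad\{k^-<i\le k,\ k^+\le j\le t\}.$$

If $k^-$ does not exist, omit the first rectangle and use $s\le i\le k$ in the second. If $k^+$ does not exist, omit the second. Each rectangle lies in the corner at a low point, so by (20) each has norm at most $4\cdot2^\ell$.

We turn to (22). Only indices in $\mathcal I=\{i:x_i>2^n\}$ contribute, and this set is closed downwards. For $i\in\mathcal I$, let $t_i\le\infty$ be the supremum of those $t$ for which $w>2^{i+n}$ throughout $[i,t]$. For $i\le k\in\mathcal I$ we have $w_k>2^{k+n}\ge2^{i+n}$. Hence $t_i\ge\sup\mathcal I$, and $t_i$ is non-increasing in $i$.

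When $l+1\in\mathcal I$, let $u_l$ be the part of $u$ in the rows with $t_{l+1}<j\le t_l$. These parts are mutually orthogonal. If $u_l\ne0$, then the point $k=t_{l+1}+1$ is finite and satisfies $w_k\le2^{l+n+1}$. Applying (20) at this point gives

$$|V_i^*u_l|\le4\cdot2^{l+n}|u_l|\qquad\text{for all }i\in\mathcal I. \tag{23}$$

We consider two kinds of indices.

*Indices with $x_i>2^{n+1}$.* If $i+1\in\mathcal I$, the entries of $V_i$ of level $i+n$ are exactly those with $t_{i+1}<j\le t_i$. Thus $V_{i,i+n}^*u=V_i^*u_i$, and by (23) these indices contribute at most $16|u|^2$. The only other possible index is $\max\mathcal I$. By the first part of the lemma, it contributes at most $64|u|^2$.

*Indices with $2^n<x_i\le2^{n+1}$.* Now the entries of $V_i$ of level $i+n$ are those with $j\le t_i$. An entry with $j>t_l$ for every $l\in\mathcal I$ has $\inf_{[i,j]}w=0$, so it vanishes. Therefore

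$$V_{i,i+n}^*u=V_i^*u-\sum_{l<i}V_i^*u_l .$$

For these indices, $4^{-(i+n)}\le2^{1-n}/y_i$. Apply (21) at the least such index that labels a column. It follows that the first terms have weighted square sum at most $16|u|^2$. By (23) and Young's convolution inequality, the weighted square sum of the second terms is at most

$$\sum_i\Big(\sum_{l<i}4\cdot2^{l-i}|u_l|\Big)^2\le16|u|^2 .$$

So these indices contribute at most $64|u|^2$. The total is at most $144|u|^2$. ∎

### 3) Allocating the layers

We now divide each layer among the objectives. This is the only step that uses (5). A supremum over the empty set is taken to be zero in what follows.

**Lemma 6.** There are numbers $\theta_m^\nu\ge0$, with $\sum_m\theta_m^\nu=1$ for every node $\nu=(\ell,[s,t])$, such that for all $m$ and $k$,

$$\sum_{\nu\ni k}\theta_m^\nu2^\ell\le Rw_k^m, \tag{24}$$

$$\sum_{n\in\mathbb Z}2^n\sup\{\theta_m^\nu:\ s>k,\ \ell-s=n\}\le Rx_k^m, \tag{25}$$

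$$\sum_{n\in\mathbb Z}2^n\sup\{\theta_m^\nu:\ t<k,\ \ell+t=n\}\le Ry_k^m. \tag{26}$$

*Proof.* Let $D=\lceil\log_2(16\sigma)\rceil$, so that $4\sigma(D+1)\le R$. Put $\mu_m(\nu)=\inf_{k\in J}w_k^m$.

By (4), the profile $w$ exceeds $2^{\ell-1}$ on the real interval spanned by $\{2^k:k\in J\}$. Applying (5), and passing to a limit if $J$ is unbounded, gives

$$\sum_m\mu_m(\nu)\ge\frac{2^\ell}{2\sigma}. \tag{27}$$

Let $\nu^-=(\ell-D,J^-)$, where $J^-\supset J$ is the maximal interval on which $w>2^{\ell-D}$. If $\nu^-$ is not a node, set $\mu_m(\nu^-)=0$. In either case, $\sum_m\mu_m(\nu^-)\le2^{\ell-D+1}$.

Define

$$\hat x_m(n)=\sup\{x_k^m:x_k\le2^n\},\qquad\hat y_m(n)=\sup\{y_k^m:y_k\le2^n\}.$$

These functions are non-decreasing in $n$. All the sequences $x^m$ are non-increasing and their sum is $x$, so $\sum_m\hat x_m(n)\le2^n$. Similarly, $\sum_m\hat y_m(n)\le2^n$.

Now set

$$d_m^\nu=\Big[\mu_m(\nu)-\mu_m(\nu^-)-2^s\hat x_m(\ell-s-D)-2^{-t}\hat y_m(\ell+t-D)\Big]_+,$$

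omitting any term that involves an infinite endpoint. Summed over $m$, the subtracted terms total at most $4\cdot2^{\ell-D}\le2^\ell/(4\sigma)$. By (27), $\sum_md_m^\nu\ge2^\ell/(4\sigma)$. We may thus define

$$\theta_m^\nu=\frac{d_m^\nu}{\sum_{m'}d_{m'}^\nu}\le4\sigma2^{-\ell}d_m^\nu .$$

To prove (24), note that the nodes containing $k$ form a chain with consecutive levels. Along this chain, $\mu_m$ is non-decreasing and at most $w_k^m$. Since $d_m^\nu\le\mu_m(\nu)-\mu_m(\nu^-)$, telescoping gives $\sum_{\nu\ni k}d_m^\nu\le Dw_k^m$.

To prove (25), put $f(n)=\min(\hat x_m(n),x_k^m)$. Suppose that $s>k$ and $\ell-s=n$. Then $w_s\le2w_{s-1}\le2^{\ell+1}$, so $x_s\le2^{n+1}$. It follows that $2^{-s}\mu_m(\nu)\le x_s^m\le f(n+1)$. Hence

$$2^n\theta_m^\nu\le4\sigma2^{-s}d_m^\nu\le4\sigma\big(f(n+1)-f(n-D)\big).$$

The sum of the right side over $n$ is at most $4\sigma(D+1)x_k^m$. Inequality (26) follows by symmetry. ∎

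### 4) Proof of Lemma 3

Let $\Pi_i$ and $\Pi_j'$ project onto the columns with label $i$ and the rows with label $j$. Define

$$V^{(m)}=\sum_\nu\theta_m^\nu V^\nu,\qquad X_m=\sum_{j\in\mathbb Z}\sum_{\nu\ni j}\theta_m^\nu2^{\ell-j}\,\Pi_j',\qquad Y_m=\sum_{i\in\mathbb Z}\sum_{\nu\ni i}\theta_m^\nu2^{\ell+i}\,\Pi_i .$$

Then $\sum_mV^{(m)}=V$. Since $\sum_{\nu\ni i}2^\ell\le2w_i$,

$$\sum_mY_m\preceq\sum_i2y_i\Pi_i\preceq8Y,\qquad\text{and likewise}\qquad\sum_mX_m\preceq8X. \tag{28}$$

We claim that $(V^{(m)},X_m,Y_m)$ is a certificate for $2192R\,G_m$. Take nonzero $u,v$, and choose $k$ with $2^k\le|u|/|v|<2^{k+1}$. Write $\Delta=G_m(|u|^2,|v|^2)$. Monotonicity of $G_m$ gives

$$y_k^m|v|^2\le\Delta,\qquad w_k^m|u||v|\le2\Delta,\qquad x_k^m|u|^2\le4\Delta .$$

Split $2\operatorname{Re}\langle u,V^{(m)}v\rangle$ into three parts, according to the labels of the entries.

*Entries with $i\le k\le j$.* By Lemma 5 and (24), these contribute at most $16Rw_k^m|u||v|\le32R\Delta$.

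*Entries with $i>k$.* By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, these contribute at most $\langle v,Y_mv\rangle+T$, where

$$T=\sum_{i>k}\sum_{\nu\ni i}\theta_m^\nu\,\frac{|V_{i,\ell}^*u|^2}{2^{\ell+i}} .$$

Group the terms by $n=\ell-i$, so that $2^{-(\ell+i)}=2^n4^{-(i+n)}$. Let $c_n$ be the supremum of the coefficients $\theta_m^\nu$ in group $n$. By (22),

$$T\le144|u|^2\sum_n2^nc_n .$$

A node containing $k$ occurs only in groups with $n<\ell-k$. By (24), such nodes contribute at most $Rx_k^m$ to the last sum. Every other node that occurs has $s>k$, and it occurs only in groups with $n\le\ell-s$. By (25) and a geometric series, these nodes contribute at most $2Rx_k^m$. Hence $T\le432Rx_k^m|u|^2\le1728R\Delta$.

*Entries with $j<k$.* By symmetry, using (26), these contribute at most $\langle u,X_mu\rangle+432Ry_k^m|v|^2\le\langle u,X_mu\rangle+432R\Delta$.

Since $32+1728+432=2192$, the claim follows. Apply (11) to each of these certificates and sum over $m$. By (28),

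$$2\operatorname{Re}\operatorname{Tr}VK^*\le8(\operatorname{Tr}AX+\operatorname{Tr}BY)+2192R\sum_m\bar g_m^* .$$

As $W=W^\circ+6V$, combining this with (19) proves Lemma 3. ∎
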